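# How Many Clients Must Report? Tight One-Round Bounds for Federated Distribution Shift Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated sketches measure the shift between two data distributions by collecting a summary from every client. We ask how many clients need to send anything at all. Consider $n$ clients with one record each, divided equally between two populations. The server wants the total variation distance between the two empirical distributions, to a small additive error $\epsilon$ and with constant success probability. There is one round, randomness is shared, $n$ is known, and silence is free. For $n\ge\epsilon^{-3}$ and a domain of at least $n$ items, we show that the optimal expected number of reporting clients is
$$\Theta\big(\epsilon^{-2}\,\log n\,\log\log(1/\epsilon)\big).$$
The protocol is a stateless sampling rule with short reports, and it works however the records are divided among clients. The lower bound allows arbitrary messages of any length. For $m$ clients with equally many records, repeating the protocol compares all disjoint cohorts of equal size at once. The cost per client is polylogarithmic in $m$, whereas merged sketches need $\Omega(m)$ bits.

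## 1 INTRODUCTION

In federated analytics, a server computes statistics of data that stays on a large population of devices. A basic task is to decide whether that data has changed. Cormode and Ting [6] formalize this as the *data distribution shift problem*: estimate the total variation distance $D_{\mathrm{TV}}$ between two empirical distributions whose records are scattered over the clients. In their solution, each client builds a linear sketch of size $\tilde O(\epsilon^{-3})$, using a shared hash function to give each item a random weight. They close by noting that clients too weak to hold a sketch may call for a different approach.

For a weak client, the main expense is often to take part at all. A device with one record has little to compress, yet it must still wake up and contact the server. To estimate an average, it is enough for a random $O(\epsilon^{-2})$ devices to answer. This paper asks for the corresponding number for distribution shift: *how many clients must report?*

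As a running example, suppose each phone holds the signature of its latest crash, and we wish to compare crashes before and after a software update. Some signatures occur on millions of phones, and others on just two. A small uniform poll almost never sees a rare signature twice, so it cannot tell whether rare signatures are shared by the two populations. Selecting signatures with a shared hash function fixes this. However, selecting a common signature then triggers millions of reports, and skipping it loses its contribution. Each phone must decide whether to report without knowing which kind of signature it holds.

### 1.1 Technical overview and contributions

There are $n$ records, half defining a distribution $P$ and half defining $Q$. Give the former the sign $+1$ and the latter $-1$, and let $x_i$ be the sum of the signs on item $i$. Then $D_{\mathrm{TV}}(P,Q)=\|x\|_1/n$. Write
$$\rho=\min\{1/\epsilon,\ \epsilon^2n\},\qquad \Lambda(\epsilon,n)=\epsilon^{-2}\,\log(\epsilon^2n)\,\log\log\rho .$$
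Our main theorems assume $\rho\ge C_0$ for a sufficiently large absolute constant $C_0$. When $n\ge\epsilon^{-3}$, $\Lambda$ has the order stated in the abstract.

**Our contributions.** All results are for one round with shared randomness and known $n$.

- We give a protocol with additive error $\epsilon$ that reports $O(\Lambda)$ records in expectation, for any number of clients and any domain size (Theorem 4.6). A report takes $O(\log(1/\epsilon)+\log\log n)$ bits.
- We show that every protocol needs $\Omega(\Lambda)$ reporting clients in expectation, when clients hold one record each and there are at least $n$ possible items (Theorem 5.4). Thus both the logarithm and the iterated logarithm are inherent.
- We show that the populations can be chosen after the reports arrive. For $m$ clients with equally many records, $\tilde O(\epsilon^{-2})$ reports per client suffice for all pairs of disjoint cohorts of equal size simultaneously (Corollary 4.7). Merged sketches need $\Omega(m)$ bits for this task (Proposition 4.8).

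These results concern communication. We make no claim of differential privacy or of compatibility with secure aggregation.

## 2 RELATED WORK

**Sketches.** Stable projections estimate the $L_1$ norm with $O(\epsilon^{-2})$ counters [12, 15]. The sketch of [6] builds on precision sampling [1], whose weights $1/u_i$ we also use. Used in a federation, these sketches take a message from every client.

The closest precedent for our protocol is the work of Jayaram and Woodruff on streams with bounded deletions [13]. They scale a stream by Cauchy variables and then sample its updates. Their objective is space, and the number of sampled updates is left as a polynomial in $1/\epsilon$, the deletion parameter and logarithmic factors. We determine the order of the number of reports needed.

**Distributed norm estimation.** Woodruff, Xie and Zhou [20] recently estimated $L_p$ norms, $1<p<2$, over $m$ servers with $\tilde O(m+m^{p-1}/\epsilon^2)$ communication, by telescoping over levels of accuracy. Their vectors are non-negative, so the cancellation that defines a distance does not arise. Their bounds also hide polylogarithmic factors. For distances, the Gap-Hamming bound [3] gives $\Omega(\epsilon^{-2})$ bits, with no growth in $n$. Our lower bound adds up costs over scales of item frequency. Braverman and Zamir [2] use this general idea, with a different argument, for streaming frequency moments.

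**Sampling.** Estimating $D_{\mathrm{TV}}$ to constant error from independent samples over $d$ items takes $\Theta(d/\log d)$ samples [14, 19]. Coordinated samples support distance queries once each item's total frequency is known [5], but our clients do not know these totals. Combinations of item sampling and record sampling have been developed for join sizes [4, 11]. Our sampling rule superimposes the Universe-Bernoulli samples of Huang et al. [11] over all dyadic splits of the sampling rate.

**Multilevel estimation.** Our estimator has the form of a multilevel Monte Carlo sum [8] with random truncation [17]. Related tasks include nested expectations of a maximum [9] and mixtures of coins [16], studied there under margin or gap assumptions. We allow arbitrary inputs. Iterated logarithms are classical in sequential tests for the sign of a mean [7], and ours arises for a related reason.

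## 3 PRELIMINARIES

Logarithms are to base 2 unless written $\ln$. All hidden constants are absolute, and $\tilde O$ hides polylogarithmic factors.

**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ d$ | Numbers of records, clients and possible items |
| $c_i,\ x_i$ | Number of records of item $i$, and the sum of their signs |
| $\kappa=2^{-L}$ | Base sampling rate |
| $q_\ell=2^\ell\kappa$ | Sampling rate at level $\ell\in\{0,\dots,L\}$ |
| $h_i$ | Depth of item $i$, set by the shared hash function |
| $z,\ M$ | Voting threshold, and the cap on records used in a vote |

### 3.1 Federated reporting model

**Definition 3.1 (Shift instance).** A record $r$ consists of an item in $[d]$ and a sign $b_r\in\{\pm1\}$. An instance has $n/2$ records of each sign. The empirical item distributions of the positive and negative records are $P$ and $Q$.

**Definition 3.2 (One-round protocol).** All parties know $n$, $d$, $\epsilon$ and a shared random string independent of the input. Based on these, its identity, its records and private randomness, each client sends one message or stays silent. The protocol is *$\epsilon$-accurate* if, on every instance, the server's output is within $\epsilon$ of $D_{\mathrm{TV}}(P,Q)$ with probability at least $2/3$. Its *cost* is the maximum over instances of the expected number of clients that send a message.

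The server may draw conclusions from silence. Distributing the shared string is not charged.

### 3.2 Probabilistic tools

**Fact 3.3 (Hoeffding [10]).** Let $X(j)$ be the sum of the first $j$ entries in a uniformly random ordering of a list of signs with average $\mu$. For $j\ge1$ and $t>0$, each of the events $X(j)-\mu j\ge t\sqrt j$ and $X(j)-\mu j\le-t\sqrt j$ has probability at most $e^{-t^2/2}$.

**Fact 3.4 (Chernoff).** A binomial variable $N$ with mean $\lambda$ satisfies $\Pr[N<\lambda/2]\le e^{-\lambda/8}$ and $\Pr[N>2\lambda]\le e^{-\lambda/3}$.

We also use the chain rule and the data processing inequality for KL divergence (in nats), and the inequalities $2D_{\mathrm{TV}}^2\le\mathrm{KL}\le\chi^2$ [18].

## 4 SHIFT ESTIMATION FROM FEW REPORTS

### 4.1 High-level overview

Level $\ell$ selects a $2^{-\ell}$ fraction of the items and samples their records at rate $2^\ell\kappa$. Every level therefore costs about $\kappa n$ reports.

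We write $|x_i|=\operatorname{sgn}(x_i)\cdot x_i$ and estimate the two factors from independent samples. At each level the server *votes* on the sign, abstaining unless the evidence exceeds $z$ standard deviations. An item contributes only at levels where its vote changes.

An unbalanced item typically changes its vote near one level, where its sign first becomes visible. This costs a factor $z^2$ in variance. A balanced item should keep abstaining, but it risks a false alarm at each of $O(\log\rho)$ levels. Taking $z^2$ of order $\log\log\rho$ suppresses these alarms.

### 4.2 The sampling rule

Fix an integer $L\ge1$. A shared hash function assigns each item a uniform value $u_i\in(0,1]$. Pairwise independence suffices. The *depth* of item $i$ is $h_i=\min\{L,\lfloor\log(1/u_i)\rfloor\}$, so that $\Pr[h_i\ge\ell]=2^{-\ell}$ for $0\le\ell\le L$.

> **Algorithm 1: Client step for a record $r$ of item $i$**
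> 1. Compute $h_i$ from the shared hash function.
> 2. Privately draw independent uniform values $v_r,v'_r\in(0,1]$.
> 3. If $\min\{v_r,v'_r\}\le q_{h_i}$, report $(i,b_r,v_r,v'_r)$.

**Fact 4.1.** *Each record is reported with probability at most $\kappa(L+2)$.*

*Proof.* The probability is at most $2\mathsf E[q_{h_i}]=2\big(\sum_{\ell<L}2^{-\ell-1}2^\ell\kappa+\kappa\big)=\kappa(L+2)$. □

### 4.3 The voting estimator

Fix an item with $c\ge1$ records and signed total $x$, and drop the index $i$. Let $N_\ell$ be the number of its records with $v_r\le q_\ell$. Order its records by increasing $v_r$, and let $X(j)$ be the sum of the first $j$ signs. For a threshold $z\ge2$, define
$$\sigma(j)=\begin{cases}\operatorname{sgn}X(j)&\text{if }|X(j)|>z\sqrt j,\\ 0&\text{otherwise.}\end{cases}$$
Given an integer cap $M\ge1$, the vote at level $\ell$ is
$$s_\ell=\sigma(\min\{N_\ell,M\}),$$
with one exception: if $N_L=c\le M$, then $s_L=\operatorname{sgn}x$. Set $s_{-1}=0$. The second sample gives
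$$\hat x_\ell=\frac1{q_\ell}\sum_{r:\,v'_r\le q_\ell}b_r,\qquad \mathsf E[\hat x_\ell]=x,\qquad \mathsf{Var}[\hat x_\ell]\le \frac{c}{q_\ell}.$$
These quantities are defined at every level, and the server can compute them for $\ell\le h$. In particular, it sees all records of the item when $h=L$.

> **Algorithm 2: Server estimate**
> 1. For each item that appears in a report, compute $Y=\sum_{\ell=0}^{h}2^\ell\,(s_\ell-s_{\ell-1})\,\hat x_\ell$.
> 2. Return $\frac1n\sum_iY_i$.

For an item with no reports the formula gives $Y=0$, so the analysis may sum over all items present in the data. In the running example, a crash signature of depth 3 with votes $0,0,+1,+1$ contributes $4\hat x_2$.

#### 4.3.1 Mean and variance

Let $V$ denote the collection of all values $v_r$. It determines every vote. For the fixed item, define
$$a_\ell=\frac{q_\ell x^2}{c},\qquad \Psi=\sum_{\ell=1}^L(1+a_\ell)\Pr[s_\ell\ne s_{\ell-1}].$$

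**Lemma 4.2.** *We have $\mathsf E[Y\mid V]=s_Lx$ and $\mathsf E\big[\mathsf{Var}[Y\mid V]\big]\le(2+48\Psi)\,c/\kappa$.*

*Proof.* Condition on $V$. The depth $h$ is independent of the $\hat x_\ell$, so term $\ell$ of $Y$ has mean $(s_\ell-s_{\ell-1})x$. These means telescope to $s_Lx$.

Write $Y=s_0\hat x_0+Y'$. The first part has variance at most $c/\kappa$. For the second, define $A_\ell\ge0$ by
$$A_\ell^2=2^\ell(s_\ell-s_{\ell-1})^2\,\mathsf E[\hat x_\ell^2]\ \le\ \frac{4c}{\kappa}(1+a_\ell)\,\mathbb 1(s_\ell\ne s_{\ell-1}).$$
We have $2^{\ell+k}\Pr[h\ge\max\{\ell,k\}]=2^{\ell/2}\,2^{k/2}\,2^{-|\ell-k|/2}$. Hence, by Cauchy–Schwarz,
$$\mathsf E[Y'^2\mid V]\le\sum_{\ell,k\ge1}2^{-|\ell-k|/2}A_\ell A_k\le6\sum_{\ell\ge1}A_\ell^2 .$$
The last step uses $2A_\ell A_k\le A_\ell^2+A_k^2$ and $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$. Thus $\mathsf{Var}[Y\mid V]\le2c/\kappa+12\sum_{\ell\ge1} A_\ell^2$. Averaging over $V$ completes the proof. □

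#### 4.3.2 Bound on vote changes

Let $J=\min\{L,\log(8M)\}$.

**Lemma 4.3.** *If $z\ge2$ and $z^2\ge8\ln J$, then $\Psi=O(z^2)$ for every item.*

*Proof.* By symmetry assume $x\ge0$. Put $\mu=x/c$ and $\lambda_\ell=q_\ell c=\mathsf E[N_\ell]$. Then $a_\ell=\mu^2\lambda_\ell\le\lambda_\ell$, and both sequences double from one level to the next. The ordering of the records is uniform and independent of $(N_0,\dots,N_L)$. So Fact 3.3 applies after conditioning on these counts.

If $\lambda_\ell<1$, a change of vote requires $N_\ell\ge1$, which has probability at most $\lambda_\ell$. These levels contribute at most $\sum2\lambda_\ell\le4$ to $\Psi$.

For $\lambda_\ell\ge1$, call level $\ell$ *typical* if $N_{\ell-1}\ge\lambda_\ell/4$ and $N_\ell\le2\lambda_\ell$. By Fact 3.4, atypical outcomes contribute at most
$$\sum_{\ell:\,\lambda_\ell\ge1}2(1+\lambda_\ell)e^{-\lambda_\ell/16}=O(1).$$
At a typical level with $\lambda_\ell>4M$, both votes equal $\sigma(M)$, so there is no change.

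There remain at most $J$ levels, those with $1\le\lambda_\ell\le4M$. When such a level is typical, both prefix lengths $j=\min\{N_{\ell-1},M\}$ and $j=\min\{N_\ell,M\}$ lie in $[\lambda_\ell/4,\,2\lambda_\ell]$. We divide these levels into three classes.

*Strong signal: $a_\ell\ge16z^2$.* Here $\mu\sqrt j\ge\sqrt{a_\ell}/2\ge2z$. So $\sigma(j)\ne1$ implies $X(j)\le\mu j/2$, which has probability at most $e^{-a_\ell/32}$. The exceptional vote at level $L$, if used, equals 1. These levels contribute at most $\sum2(1+a_\ell)e^{-a_\ell/32}=O(1)$.

*Weak signal: $a_\ell\le z^2/8$ and $\ell<L$.* Here $\mu\sqrt j\le\sqrt{2a_\ell}\le z/2$. Each of the two votes is therefore nonzero with probability at most $2e^{-z^2/8}$. These levels contribute at most $4Je^{-z^2/8}(1+z^2/8)=O(z^2)$.

*All other levels.* At most seven levels have $z^2/8<a_\ell<16z^2$, and level $L$ may also fall in this class. Each contributes at most $1+16z^2$. □

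#### 4.3.3 Bias

**Lemma 4.4.** *The quantity $|x|-s_Lx$ is non-negative and has expectation at most $4zc/\sqrt M$.*

*Proof.* Non-negativity follows from $|s_L|\le1$. If $c\le M$, the quantity is zero. Otherwise $s_L=\sigma(M)$. Assume $x\ge0$ and put $t=(x/c)\sqrt M$. The expectation is at most $(2ct/\sqrt M)\Pr[\sigma(M)\ne1]$, which suffices if $t\le2z$. If $t>2z$, Fact 3.3 bounds the probability by $e^{-t^2/8}$, and $te^{-t^2/8}\le2$. □

### 4.4 Accuracy and cost

**Lemma 4.5.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that*
$$M=\lceil(80z/\epsilon)^2\rceil,\qquad z\ge2,\qquad z^2\ge8\ln J,\qquad \kappa\ge\frac{C_1z^2}{\epsilon^2n}.$$
*Then Algorithm 2 returns a value within $\epsilon$ of $\|x\|_1/n$ with probability at least $4/5$.*

*Proof.* Let $F=\sum_i\mathsf E[Y_i\mid V]$. By Lemmas 4.2 and 4.4, $\|x\|_1-F$ is non-negative with mean at most $\epsilon n/20$. By Markov's inequality, it exceeds $\epsilon n/2$ with probability at most $1/10$.

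Given $V$, the $Y_i$ are pairwise independent. Lemmas 4.2 and 4.3 therefore give
$$\mathsf E\Big[\big(\textstyle\sum_iY_i-F\big)^2\Big]=O(z^2n/\kappa).$$
For large enough $C_1$ this is at most $\epsilon^2n^2/40$. Then $|\sum_iY_i-F|>\epsilon n/2$ with probability at most $1/10$. □

**Theorem 4.6.** *Let $\rho\ge C_0$. For every domain size and every division of the records among clients, Algorithms 1 and 2, with suitable parameters, estimate $D_{\mathrm{TV}}(P,Q)$ to within $\epsilon$ with probability at least $4/5$. The expected number of reported records, and hence the cost, is $O(\Lambda(\epsilon,n))$.*

*Proof.* Take $z^2=16\ln\ln\rho$, and take $M$ as in Lemma 4.5. Let $\kappa$ be the least power of two that is at least $C_1z^2/(\epsilon^2n)$. For large $C_0$ we have $z\ge2$ and $1\le L\le\log(\epsilon^2n)$. Also $\log(8M)=O(\log(1/\epsilon))$, so $J=O(\log\rho)$. For large $C_0$ this gives $J\le(\ln\rho)^2$, that is, $z^2\ge8\ln J$.

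Lemma 4.5 now gives the accuracy. By Fact 4.1, the expected number of reports is at most $n\kappa(L+2)=O(\Lambda)$. □

**Length of reports.** It is enough to send $h_i$ and the first levels at which $v_r$ and $v'_r$ are sampled. The server breaks ties within a level at random, which leaves the distribution of the votes unchanged.

Item names can also be shortened. With probability at least $0.95$, only $O(\Lambda)$ items are reported. An independent universal hash to $O(\log\Lambda)$ bits then separates them with probability at least $0.95$. Each report thus takes $O(\log(1/\epsilon)+\log\log n)$ bits, and the success probability stays above $2/3$.

**Unequal populations.** Suppose $P$ and $Q$ have known sizes $n_P$ and $n_Q$. Treat each record of $P$ as $n_Q$ copies and each record of $Q$ as $n_P$ copies. The distributions are unchanged, and Theorem 4.6 applies with $n=2n_Pn_Q$.

### 4.5 Comparing all cohorts at once

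The decision to report does not depend on a record's sign. If reports carry client identifiers, the server can therefore assign signs afterwards. In the running example, an analyst could search for the two groups of phones whose crashes differ most. Such a search needs a guarantee for all comparisons simultaneously.

Suppose that $m\ge2$ clients hold $n_0$ unsigned records each. For a nonempty cohort $A\subseteq[m]$, let $P_A$ be its pooled distribution.

**Corollary 4.7.** *For $\epsilon\le1/C_0$, there is a one-round protocol in which each client sends*
$$O\big(\epsilon^{-2}\log\log(1/\epsilon)\,\log^2m\,\log(mn_0)\big)$$
*reports in expectation. With probability at least $9/10$, it estimates $D_{\mathrm{TV}}(P_A,P_B)$ to within $\epsilon$ for all disjoint cohorts $A,B$ with $|A|=|B|$.*

*Proof.* Take $z^2=16\ln\ln(1/\epsilon)$ and $M$ as in Lemma 4.5. Then $z^2\ge8\ln J$ for every $L$. For each power of two $S$ with $1\le S\le m/2$, let $\kappa_S$ be the least power of two that is at least $C_1z^2/(2\epsilon^2Sn_0)$.

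If $\kappa_S\ge1$, then $n_0=O(z^2/\epsilon^2)$ and the clients send everything. Otherwise, run $O(S\log m)$ independent copies of Algorithm 1 at base rate $\kappa_S$. By Fact 4.1, each copy costs a client $O(z^2\log(mn_0)/(\epsilon^2S))$ reports. Summing over copies and over $S$ gives the stated bound.

Given a pair with $S\le|A|=|B|<2S$, give the records of $A$ the sign $+1$, give those of $B$ the sign $-1$, and ignore the rest. Lemma 4.5 applies to each copy with $n=2|A|n_0$. With a suitable constant in the number of copies, their median fails with probability at most $m^{-5S}/10$. There are at most $m^{4S}$ such pairs, and $\sum_Sm^{-S}\le1$. A union bound finishes the proof. □

The corollary relies on keeping the clients' reports separate. It cannot be obtained by first merging each cohort into one small sketch.

**Proposition 4.8.** *Let $m$ be a large multiple of 4, and let $\epsilon<1/8$. Suppose a scheme represents each cohort by a $k$-bit summary, and answers a comparison from the two summaries and its random string alone. If it has the simultaneous guarantee of Corollary 4.7, then $k=\Omega(m)$, provided that $d\ge m/2$.*

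*Proof.* For each of $m/2$ items, let one left client and one right client hold only that item. For a set $U$ of $m/4$ items, let $A_U$ and $B_U$ be the corresponding left and right cohorts. Then $D_{\mathrm{TV}}(P_{A_U},P_{B_{U'}})=4|U\setminus U'|/m$.

By Fact 3.3, two uniformly random such sets have $|U\setminus U'|\ge m/16$ except with probability $e^{-\Omega(m)}$. So there is a family of $2^{\Omega(m)}$ sets in which every pair has this property.

Fix a random string for which all answers are correct. Suppose two members $U,U'$ of the family gave $A_U$ and $A_{U'}$ the same summary. Then their comparisons with $B_U$ would receive the same answer, although the true distances are $0$ and at least $1/4$. Hence all these summaries differ. □

## 5 A MATCHING LOWER BOUND

We now give each client one record. The hard inputs leave two things uncertain: how many clients share an item, and how unbalanced the item is. The first produces the factor $\log(\epsilon^2n)$, and the second produces $\log\log\rho$.

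We may assume that $n$ is a power of two. Otherwise, use the largest power of two below $n$, and give one spare item to all remaining clients, equally many on each side. After rescaling, this at most doubles $\epsilon$ and changes $\Lambda$ by a constant factor.

### 5.1 Hard instances

Set
$$T=\lfloor\tfrac14\log\rho\rfloor,\qquad \eta=12\epsilon/T,\qquad w_t=2^t\eta\quad(1\le t\le T).$$
Let $\nu_0$ be the point mass at $0$, and for $t\ge1$ let $\nu_t$ be uniform on $\{\pm2^{-t}\}$. Define two priors on a bias:
$$\pi^0=\frac12\nu_0+\frac1{2T}\sum_{t=1}^T\nu_t,\qquad \pi^1=\pi^0+\sum_{t=1}^Tw_t(\nu_t-\nu_0).$$
For large $C_0$ we have $T\ge3$ and $\sum_tw_t\le24\epsilon^{3/4}\le1/2$. So both priors are probability distributions.

Let $\mathcal C$ be the set of powers of two $c$ with $4^{T+1}\le c\le\epsilon^2n$. Since $2T\le\frac12\log(\epsilon^2n)$, we have $|\mathcal C|\ge\frac13\log(\epsilon^2n)$ for large $C_0$. Given $c\in\mathcal C$ and one of the priors, generate an instance as follows.

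1. Partition the clients uniformly at random into $n/c$ groups, each with $c/2$ clients from each population.
2. Independently, give the groups distinct uniformly random labels from $[n/4]$.
3. Each group independently draws a bias $\mu$ from the prior. Its clients then draw independent bits $\beta_r\in\{\pm1\}$ with mean $\mu$.
4. In the group labeled $j$, a client of $P$ holds item $(j,\beta_r)$ and a client of $Q$ holds item $(j,-\beta_r)$.

Both priors are symmetric. Hence each client's item is uniform on $[n/4]\times\{\pm1\}$, whatever the prior and whatever $c$.

**Lemma 5.1.** *For every $c\in\mathcal C$ and every $\epsilon$-accurate protocol, the KL divergence of the server's view under $\pi^1$ from its view under $\pi^0$ is at least $2/25$.*

*Proof.* Let $S_g$ be the sum of the bits in group $g$. The group's two items have signed totals $S_g/2$ and $-S_g/2$. So $D_{\mathrm{TV}}(P,Q)$ is the average of the $n/c$ independent variables $|S_g|/c\in[0,1]$.

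The mean of $|S_g|/c$ is at least $2^{-t}$ under $\nu_t$, and at most $c^{-1/2}\le2^{-T-1}$ under $\nu_0$. Passing from $\pi^0$ to $\pi^1$ therefore raises the expected distance by at least $\sum_tw_t2^{-t-1}=6\epsilon$.

Under either prior, the distance has variance at most $c/(4n)\le\epsilon^2/4$. By Chebyshev's inequality, it deviates from its mean by $2\epsilon$ or more with probability at most $1/16$. Comparing the server's output with the midpoint of the two means thus identifies either prior with probability at least $2/3-1/16>3/5$. The two views have total variation distance at least $1/5$, and Pinsker's inequality gives the claim. □

### 5.2 From messages to samples

Fix the shared random string $\omega$. For client $r$ and label $j$, let $W_+$ and $W_-$ be its message distributions when $\beta_r=+1$ and $\beta_r=-1$, counting silence as a symbol. Define
$$\theta_{r,j}=D_{\mathrm{TV}}(W_+,W_-),\qquad\theta_j=\frac1n\sum_r\theta_{r,j}.$$
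Let $\pi^0_N$ and $\pi^1_N$ be the laws of $N$ bits from a single group under the two priors.

**Lemma 5.2.** *A protocol of cost $K$ satisfies $n\,\mathsf E_{\omega,j}[\theta_j]\le2K$, where $j$ is a uniform label. Moreover, mark each client $r$ independently with probability $\theta_{r,j}$, where $j$ is now its own label, and let $N_g$ count the marked clients in group $g$. Then the divergence in Lemma 5.1 is at most*
$$\mathsf E\sum_g\chi^2\big(\pi^1_{N_g}\,\big\|\,\pi^0_{N_g}\big).$$

*Proof.* Let $p_+$ and $p_-$ be the probabilities of sending a message under $W_+$ and $W_-$. Both distributions put mass at least $1-\max\{p_+,p_-\}$ on silence, so $\theta_{r,j}\le p_++p_-$. Each client's label and bit are uniform. Averaging over them and over $\omega$, and summing over clients, gives the first claim.

For the second, write
$$W_\beta=(1-\theta_{r,j})W_0+\theta_{r,j}W'_\beta,$$
where $W_0$ is the normalized common part of $W_+$ and $W_-$. An unmarked client's message can be drawn from $W_0$, without knowing its bit. A marked client's message can be drawn from $W'_{\beta_r}$.

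The server's view can thus be simulated from $\omega$, the groups, the labels, the marks, and the bits of marked clients. The first four have the same law under both priors and are independent of the bits. Given them, the marked bits of different groups are independent, with laws $\pi^0_{N_g}$ or $\pi^1_{N_g}$. Data processing, the chain rule and $\mathrm{KL}\le\chi^2$ give the bound. □

### 5.3 Information in one group

The iterated logarithm enters here. A bias of $2^{-t}$ begins to affect the observations after about $4^t$ bits. However, it has prior probability only $1/(2T)$, so it stands out from the unbiased groups only after about $4^t\ln T$ bits.

**Lemma 5.3.** *Let $\gamma=72\eta^2T/\ln T$ and $H=8^T$. For every $N\ge0$,*
$$\chi^2(\pi^1_N\|\pi^0_N)\le\gamma\,\min\{N(N-1),\ N,\ H\}.$$

*Proof.* For $N\le1$ the two laws coincide by symmetry. For $N\ge2$ we have $N(N-1)\ge N$, so it suffices to prove the bounds $\gamma N$ and $\gamma H$.

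Let $R_t$ be the law of $N$ bits under $\nu_t$. For a function $f$ on $\{\pm1\}^N$, write $\|f\|^2=\sum_\beta f(\beta)^2/\pi^0_N(\beta)$. By the triangle inequality,
$$\sqrt{\chi^2(\pi^1_N\|\pi^0_N)}\le\sum_{t=1}^Tw_t\,\|R_t-R_0\|.\tag{1}$$

We bound each norm in two ways. Put $y_t=N4^{-t}$. For independent $\mu,\mu'\sim\nu_t$,
$$\chi^2(R_t\|R_0)=\mathsf E(1+\mu\mu')^N-1=\sum_{k\ge1}\binom N{2k}4^{-2kt}\le\cosh y_t-1.$$
Since $\pi^0_N\ge R_0/2$, this gives
$$\|R_t-R_0\|^2\le2(\cosh y_t-1)\le y_t^2e^{y_t}.\tag{2}$$
Since also $\pi^0_N\ge R_t/(2T)$, and $R_t,R_0$ are non-negative,
$$\|R_t-R_0\|^2\le\|R_t\|^2+\|R_0\|^2\le2T+2\le4T.\tag{3}$$

Now $w_t=\eta\sqrt{N/y_t}$, and consecutive values of $y_t$ differ by a factor of 4. Split the sum in (1) at $y^*=\frac12\ln T$.

By (3), the terms with $y_t\ge y^*$ sum to at most $4\eta\sqrt{NT/y^*}$. By (2), the other terms sum to at most
$$\eta\sqrt N\,T^{1/4}\sum_{t:\,y_t<y^*}\sqrt{y_t}\ \le\ 2\eta\sqrt{Ny^*}\;T^{1/4}\ \le\ 2\eta\sqrt{NT/y^*},$$
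where the last step uses $y^*\le T^{1/4}$. Hence $\chi^2\le36\eta^2NT/y^*=\gamma N$.

Finally, applying (3) to every term of (1) gives $\chi^2\le16\eta^2T4^T$. This is at most $\gamma H$, because $\ln T\le2^T$. □

### 5.4 Summing over frequencies

A protocol must succeed for every group size, but its values $\theta_j$ do not depend on that size. Each value is used efficiently for only $O(T)$ of the sizes.

**Theorem 5.4.** *Let $\rho\ge C_0$ and $d\ge n$, and let each client hold one record. Every $\epsilon$-accurate one-round protocol has cost $\Omega(\Lambda(\epsilon,n))$, regardless of the length of its messages.*

*Proof.* Fix $c\in\mathcal C$ and a group $g$, and condition on $\omega$ and on the group's label $j$. Each client belongs to $g$ with probability $c/n$. Any two distinct clients both belong to it with probability at most $(c/n)^2$. Therefore
$$\mathsf E[N_g]=c\theta_j,\qquad\mathsf E[N_g(N_g-1)]\le c^2\theta_j^2.$$
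There are $n/c$ groups, each with a uniform label. The expectation of a minimum is at most the minimum of the expectations. So Lemmas 5.1–5.3 give
$$\frac2{25}\le\gamma\,\frac nc\,\mathsf E_{\omega,j}\min\{c^2\theta_j^2,\ c\theta_j,\ H\}=\gamma n\,\mathsf E_{\omega,j}\Big[\theta_j\min\Big\{c\theta_j,\ 1,\ \frac H{c\theta_j}\Big\}\Big],\tag{4}$$
where the bracket is zero if $\theta_j=0$.

For any $\theta>0$, sum $\min\{c\theta,1,H/(c\theta)\}$ over all powers of two $c$. The terms with $c\theta<1$ total at most 2, and so do those with $c\theta>H$. At most $\log H+1=3T+1$ terms lie between, each equal to 1. The sum is thus at most $3T+5$.

Summing (4) over $c\in\mathcal C$ and using Lemma 5.2, the cost $K$ satisfies
$$\frac2{25}\,|\mathcal C|\le2\gamma(3T+5)K=O\Big(\frac{\epsilon^2K}{\ln T}\Big).$$
Since $|\mathcal C|=\Omega(\log(\epsilon^2n))$ and $\ln T=\Omega(\log\log\rho)$, we obtain $K=\Omega(\Lambda)$. □

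Together with Theorem 4.6, this answers the question.

**Corollary 5.5.** *For $\rho\ge C_0$, $d\ge n$ and one record per client, the least cost of an $\epsilon$-accurate one-round protocol is*
$$\Theta\Big(\epsilon^{-2}\,\log(\epsilon^2n)\,\log\log\min\{1/\epsilon,\ \epsilon^2n\}\Big).$$

## 6 CONCLUDING REMARKS

In one round, with shared randomness and free silence, measuring distribution shift takes only slightly more participants than measuring an average. For a large domain and $n\ge\epsilon^{-3}$, the extra factor is of order $\log n\log\log(1/\epsilon)$. The logarithm pays for each client's ignorance of how common its item is. The iterated logarithm pays for separating balanced items from slightly unbalanced ones.

We have not optimized constants or evaluated the protocol experimentally. Three questions remain open. The first is how the number of reports falls when the server may broadcast between rounds. The second is the exact total cost in bits, since our lower bound counts messages. The third is how the answer changes when the reports, including the decision to stay silent, must be differentially private.
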